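# The Order of Tasks in Hierarchical Bayesian Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Bayesian bandits describe meta-, multi-task, and federated learning by one model, in which only the order of tasks differs. Existing regret bounds barely depend on this order. We show that the optimal regret does, and we compute a near-optimal order. For any hierarchical Gaussian bandit with finitely many actions and a bounded signal-to-noise ratio, our polynomial-time algorithm (`HierRoll`) plans a rollout with polylogarithmically many stages. Its Bayes regret is within a polylogarithmic factor of that of the Bayes-optimal policy in each of the three settings. It also competes with every other order of tasks, when the competitor has a polylogarithmically shorter horizon. No order chosen without the prior can do this. With $m$ tasks and a long horizon, each such order loses a factor of $\tilde\Omega(m)$ on one of two three-armed problems, and this is tight. Our proofs combine a degree-by-degree total variance decomposition with a decoupling of exchangeable tasks.

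## 1 INTRODUCTION

In a *stochastic bandit* (Lattimore and Szepesvári, 2020), an agent learns the mean rewards of its actions by taking them, and pays for this knowledge with regret. An agent that faces many similar bandit *tasks*, such as the users of a recommender system, can reuse what it paid for in one task in the others. Hong et al. (2022) formalized this as a *hierarchical Bayesian bandit*. They observed that several learning paradigms are the same model under different *schedules*. In meta-learning, the tasks are completed one by one. In multi-task learning, they are interleaved. In federated learning, they run concurrently.

This view makes the paradigms comparable. Is one of them easier than the others, and which schedule is the best? The question is practical, because the schedule is often a decision: a new service can be launched to all users at once, or to a pilot group first. Existing bounds cannot answer it. The bound of Hong et al. (2022) is the same for all sequential schedules and slightly larger for concurrent ones, and they leave matching lower bounds open. To certify that a schedule is near optimal, we need a lower bound for the given prior that holds for all schedules and all policies.

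We make two contributions. First, we propose `HierRoll`, which chooses both the schedule and the policy. It splits the tasks into cohorts of doubling sizes. In each stage, every cohort advances by as many rounds as a common regret budget allows. We prove that, prior by prior, this is optimal up to polylogarithmic factors. Against arbitrary schedules, these factors appear in both the regret and the horizon. Against meta-learning, round-robin, and federated schedules, they appear only in the regret.

Second, we show that the schedule must depend on the prior. Meta-learning can be harder than federated learning by a factor of $\tilde\Omega(m)$, and it can be easier by the same factor. Every other fixed schedule also loses this factor on one of the same two problems.

The paper is organized as follows. Section 2 defines schedules and their regret. Section 3 presents `HierRoll`. Section 4 explains the key ideas in the analysis, and Section 5 states the regret bounds. Section 6 discusses related work. The remaining proofs are in the appendices.

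## 2 SETTING

We write $[n]=\{1,\dots,n\}$. The notation $O$ and $\Omega$ hides absolute constants, while $\tilde O$ and $\tilde\Omega$ also hide polylogarithmic factors.

There are $m$ tasks and a set $\mathcal A\subset\mathbb R^d$ of $K$ actions. We use the Gaussian model of Hong et al. (2022), scaled to unit reward noise:
$$\mu_*\sim\mathcal N(\mu_q,\Sigma_q),\qquad \theta_s\mid\mu_*\sim\mathcal N(\mu_*,\Sigma_0),\qquad Y_{s,t}\mid A_{s,t},\theta_s\sim\mathcal N(A_{s,t}^\top\theta_s,1).$$
The task parameters $\theta=(\theta_s)_{s\in[m]}$ are independent given $\mu_*$. The mean $\mu_q$ and the positive semi-definite (PSD) matrices $\Sigma_q,\Sigma_0$ are arbitrary and known. Taking an action in a task is a *pull*. The regret of pulling $a$ in task $s$ is $\Delta_s(a)=\max_{b\in\mathcal A}(b-a)^\top\theta_s$.

A *schedule* with horizon $n$ is a sequence $\mathcal S=(\mathcal S_1,\mathcal S_2,\dots)$ of subsets of $[m]$ in which each task appears exactly $n$ times. It is fixed before the interaction. In round $t$, the agent acts in all tasks in $\mathcal S_t$ and then observes the rewards. A policy $\pi$ knows the prior and the schedule. We define
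$$\mathcal{BR}(\mathcal S,\pi)=\mathbb E\Big[\sum_t\sum_{s\in\mathcal S_t}\Delta_s(A_{s,t})\Big],\qquad \mathcal{BR}^*(\mathcal S)=\inf_\pi\mathcal{BR}(\mathcal S,\pi),\qquad \mathrm{OPT}(m,n)=\min_{\mathcal S}\mathcal{BR}^*(\mathcal S).$$

A *wave schedule* partitions the tasks into waves of arbitrary sizes, and runs each wave concurrently for $n$ rounds before the next one starts. Waves of size one give the meta-learning schedule $\mathcal S_{\rm meta}$. A single wave gives the federated schedule $\mathcal S_{\rm fed}$. The multi-task schedule $\mathcal S_{\rm rr}$ serves one task per round in a round-robin order.

We use two facts repeatedly. The tasks are exchangeable, so relabeling them does not change the regret. Moreover, splitting a concurrent round into single-task rounds cannot increase $\mathcal{BR}^*$, because the policy may ignore the extra feedback.

Our bounds depend on an accuracy $\varepsilon\in(0,1]$ and on
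$$\kappa=1+\max_a a^\top(\Sigma_q+\Sigma_0)a,\qquad W=\frac{2Kmn}{\varepsilon}\Big(\kappa+\max_a|a^\top\mu_q|\Big),\qquad \ell=\lceil c_0\log W\rceil,$$
where $c_0$ is a large absolute constant. Thus $\kappa$ is a signal-to-noise ratio and $\ell$ is our logarithmic factor.

## 3 ALGORITHM

### 3.1 Value of a Design

Given any history $H$, the posterior of $\theta$ is Gaussian. So the mean reward of action $a$ in task $s$ can be written as $r_{s,a}+v_{s,a}^\top x$, where $x\sim\mathcal N(0,I)$ is shared by all tasks and $\|v_{s,a}\|^2\le\kappa-1$. Let $f_s(x)=\max_a(r_{s,a}+v_{s,a}^\top x)$ and $g_s=\nabla f_s$, which exists almost everywhere. We define
$$\delta_{s,a}=\max_b r_{s,b}-r_{s,a},\qquad \gamma_s=\min_a\mathbb E[\Delta_s(a)\mid H],\qquad \Lambda_s=\mathbb E[g_s(x)x^\top\mid H],\qquad \rho_s=\operatorname{tr}\Lambda_s .$$
The expected regret of pulling $a$ is $\gamma_s+\delta_{s,a}$. We call an action with $\delta_{s,a}=0$ *greedy*. The quantity $\rho_s$ is the expected regret of one round of Thompson sampling in task $s$.

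A *design* $N=(N_{s,a})$ assigns a non-negative, possibly fractional, number of pulls to each task and action. Its *gain* for task $s$ is
$$G_s(N)=\rho_s-\operatorname{tr}\Big(\Lambda_s\Big(I+\sum_{z\in[m],\,a\in\mathcal A}N_{z,a}v_{z,a}v_{z,a}^\top\Big)^{-1}\Big).$$

### 3.2 Staged Rollout

`HierRoll` partitions the tasks into *cohorts*. Unless stated otherwise, these are $C_0=\{1\}$ and $C_i=\{2^{i-1}+1,\dots,\min\{2^i,m\}\}$ for $1\le i\le\lceil\log_2m\rceil$. There are at most $\ell$ of them. For a large absolute constant $c_1$, let
$$J=\lceil c_1\kappa\ell^7\rceil,\qquad \bar n=\lfloor n/J\rfloor,\qquad \eta=1/(c_1\ell^7).$$
We assume that $n\ge J$.

The algorithm builds a *plan*, which is a list of stages, before any interaction. Fix a budget $B\geq\varepsilon$ and suppose that some stages are already planned. Let $\phi_i=\mathbb E[\sum_{s\in C_i}\rho_s]$ after these stages, where the expectation is over the prior and the execution of the plan. The next stage is specified by any weights $\omega_i\in(0,\bar n]$ such that
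$$\omega_i\phi_i\le 2B,\qquad\text{and}\qquad \omega_i\phi_i\ge B\ \text{ whenever }\ \omega_i<\bar n. \tag{1}$$
One choice is $\omega_i=\min\{\bar n,B/\phi_i\}$. The slack in (1) allows us to estimate $\phi_i$ by simulation. The *depth* of cohort $i$ is $h_i=\lfloor\omega_i\rfloor$, and we write $h(s)=h_i$ for $s\in C_i$. The cohort is *open* if $h_i<\bar n$.

The stage is executed as follows. Given the history so far, the agent solves the concave program
$$\max_{N\ge0}\ \sum_{i\text{ open}}\omega_i\sum_{s\in C_i}G_s(N)-\eta\sum_{s,a}N_{s,a}\delta_{s,a}\qquad\text{subject to}\quad\sum_aN_{s,a}=h(s)\ \text{ for all } s, \tag{2}$$
up to an expected error of $\eta\varepsilon$. Then it makes $h(s)$ pulls in each task $s$, drawn i.i.d. from $N_{s,\cdot}/h(s)$.

> **Algorithm 1:** `HierRoll`
> 1. **for** $B=\varepsilon,2\varepsilon,4\varepsilon,\dots$
> 2. &emsp;Start with an empty plan
> 3. &emsp;**repeat** $J$ times
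> 4. &emsp;&emsp;Choose weights $\omega$ that satisfy (1) for the current plan
> 5. &emsp;&emsp;**if** some cohort is open **then** append the stage with weights $\omega$
> 6. &emsp;&emsp;**else** append a stage that makes all remaining pulls greedily, and **return** the plan

Each task gets at most $J\bar n\le n$ pulls before the last stage. The depths do not depend on observed rewards, so the plan is a schedule in the sense of Section 2. The posterior is updated only between stages. Hence the pulls in a stage may be concurrent, and the tasks communicate at most $J$ times.

## 4 KEY IDEAS IN OUR ANALYSES

We show that if some schedule and policy have regret much smaller than $B$, then each stage reduces the potentials $\phi_i$ by a noticeable fraction. Lemmas 1 to 3 hold conditioned on any history $H$. We write $\tau=K^2\sqrt\kappa\,e^{-\ell}$.

### 4.1 Regret as a Potential

The first lemma says that $\rho_s$ is close to the least possible one-round regret. It also compares the true regret of an action with its gap under the posterior mean. This lets us price a design that depends on the unknown $\theta$.

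**Lemma 1.** *The matrix $\Lambda_s$ is PSD, and $\gamma_s\le\rho_s\le\min\{26\ell\gamma_s+2\tau,\,K\sqrt\kappa\}$. Moreover, there is a random variable $Z_s\ge0$ with $\mathbb E[Z_s\mid H]\le71\ell\gamma_s+6\tau$ such that $\delta_{s,a}\le27\ell\,\Delta_s(a)+Z_s$ for all $a$.*

The second lemma says that the gain of a design is realized.

**Lemma 2.** *The function $G_s$ is concave, $G_s(0)=0$, and its partial derivatives lie in $[0,\kappa\rho_s]$. A stage with design $N$ decreases $\rho_s$ by at least $G_s(N)/\kappa$ in expectation.*

Both are proved in Appendix A.

### 4.2 Total Variance Decomposition by Degree

An *experiment* is a randomized procedure that adaptively makes at most $mn$ pulls, in any tasks, and then recommends an action. If it recommends well, then its average design has a large gain.

**Lemma 3.** *Let an experiment recommend $\hat A$ for task $s$, and let $\bar N$ be its expected numbers of pulls given $H$. Then*
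$$\rho_s=O\big(\ell^2\,\mathbb E[\Delta_s(\hat A)\mid H]+\ell^3G_s(\bar N)+\ell\tau\big).$$

The proof is in Appendix B. We embed the optimal action in a Hilbert space, and show that most of its variance lies in Hermite degrees $O(\ell)$. Then we apply the law of total variance to each degree separately. The leading coefficient of a polynomial is unaffected by a shift in the posterior mean, and this removes the effect of adaptivity. This step adapts the revealment argument of Schramm and Steif (2010) to Gaussian observations.

### 4.3 Covers

We cannot apply Lemma 3 to the entire run of a competitor. Each pull in task $s$ costs us at least $\gamma_s$, even if it is free for a competitor that has already solved the task. We can afford only about $h(s)$ such pulls. The next definition describes what we need instead.

**Definition.** Fix depths $h_i\in\{0,\dots,\bar n\}$. An *$R$-cover* of cohort $i$ consists of a design $N(\theta)$ and, for each $s\in C_i$, an experiment that starts from the empty history and recommends $\hat A_s$, such that:

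- **(C1)** $\sum_aN_{z,a}(\theta)\le20\ell^2h(z)$ for all $z\in[m]$ and all $\theta$.
- **(C2)** $\mathbb E\big[\sum_{z,a}N_{z,a}(\theta)\Delta_z(a)\big]\le3\ell R$.
- **(C3)** $\sum_{s\in C_i}\mathbb E[\Delta_s(\hat A_s)]\le R/(h_i+1)$.
- **(C4)** Outside a set of $\theta$ of probability at most $mne^{-\ell}$, the expected numbers of pulls of each experiment given $\theta$ are entrywise at most $N(\theta)$.

The problem is *$R$-coverable* if, for all depths with an open cohort, some open cohort has an $R$-cover.

**Lemma 4.** *Take any partition of the tasks into at most $\ell$ cohorts. If the problem is $R$-coverable and $R\ge\varepsilon$, then the Bayes regret of `HierRoll` is $O(\kappa\ell^{11}R)$.*

**Lemma 5.** *Let $\mathcal{BR}(\mathcal S,\pi)\le R$ and $R\ge\varepsilon$.*

*(a) If $\mathcal S$ is any schedule with horizon $\bar n$, the problem is $R$-coverable.*

*(b) If $\mathcal S$ is a wave schedule with horizon $n$, the problem is $8JR$-coverable.*

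*(c) If $\mathcal S$ is any schedule with horizon $n$, the problem is $mR$-coverable with the single cohort $[m]$.*

These are proved in Appendices C and D. Lemma 5(a) is the core of the paper. The depths form a staircase, and we follow the competitor until its sorted pull counts first cross it, say at cohort $i$. By then the competitor has served $|C_i|$ tasks more than $h_i$ times, with total regret at most $R$. We would like the tasks in $C_i$ to replace them.

They cannot all do so at once, because some replaced tasks are served much longer and teach the others. If they do so one at a time and we add the designs, we lose a factor of $|C_i|$. So we replace one task, keep those that reached this depth earlier, and swap the later ones at random. All resulting designs are then dominated by twice the running maximum of a single martingale, and we lose only logarithmic factors.

## 5 REGRET BOUNDS

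### 5.1 Near-Optimal Schedule

Our main result follows.

**Theorem 6 (Staged rollout).** *Take any hierarchical Gaussian bandit with $n\ge J$. `HierRoll` returns a schedule $\hat{\mathcal S}$ with horizon $n$ and a policy $\hat\pi$ with at most $J=O(\kappa\ell^7)$ stages such that*
$$\mathcal{BR}(\hat{\mathcal S},\hat\pi)=O(\kappa\ell^{11})\,\big(\mathrm{OPT}(m,\lfloor n/J\rfloor)+\varepsilon\big). \tag{3}$$
*Moreover, if $\mathcal S$ is $\mathcal S_{\rm rr}$ or any wave schedule with the same horizon $n$, including $\mathcal S_{\rm meta}$ and $\mathcal S_{\rm fed}$, then*
$$\mathcal{BR}(\hat{\mathcal S},\hat\pi)=O(\kappa^2\ell^{18})\,\big(\mathcal{BR}^*(\mathcal S)+\varepsilon\big). \tag{4}$$
*For any $\zeta\in(0,1)$, such a plan is found with probability at least $1-\zeta$, and is executed, in time polynomial in $W$, $d$, and $\log(1/\zeta)$.*

*Proof.* For (3), apply Lemmas 5(a) and 4 with $R=\mathrm{OPT}(m,\bar n)+\varepsilon$. For wave schedules, apply Lemmas 5(b) and 4. The first $\bar n$ cycles of $\mathcal S_{\rm rr}$ form a schedule with horizon $\bar n$. So $\mathcal{BR}^*(\mathcal S_{\rm rr})\ge\mathrm{OPT}(m,\bar n)$, and (3) applies. The running time is shown in Appendix C. ∎

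The ratios in Theorem 6 do not depend on the dimension or on the condition numbers of $\Sigma_q$ and $\Sigma_0$. They depend on $m$, $n$, and $K$ only polylogarithmically. The competitor may tailor its schedule to the prior, update after every pull, and use unlimited computation.

The shorter horizon in (3) is a real qualification. A long task can provide free information to later tasks, and we do not claim that $\mathrm{OPT}(m,n)$ is non-decreasing in $n$. The bound (4) has no such qualification.

### 5.2 Fixed Schedules

Next we show that choosing the schedule from the prior is necessary.

**Theorem 7 (No universal schedule).** *Let $16(20\log n)^4\le m\le n^{1/9}$. There are two problems with $K=3$, $d=2$, and $\kappa\le3$ such that every schedule $\mathcal S$ with horizon $n$ satisfies, on at least one of them,*
$$\mathcal{BR}^*(\mathcal S)=\tilde\Omega(m)\,\big(1+\min\{\mathcal{BR}^*(\mathcal S_{\rm meta}),\mathcal{BR}^*(\mathcal S_{\rm fed})\}\big).$$
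*There is also a problem of this size with $\mathcal{BR}^*(\mathcal S_{\rm meta})=\Omega(\sqrt{n/m})$ and $\mathcal{BR}^*(\mathcal S_{\rm fed})=\tilde O(m^2)$.*

The proof is in Appendix E. In both problems, some tasks need to know a shared parameter while the others reveal it for free. In the first, the revealing tasks are rare, and the agent should start many tasks to find one. In the second, the tasks in need are rare, and the agent should finish one task before it meets any of them.

By (4), `HierRoll` is near optimal on both. For polylogarithmic $m$, the last claim says that concurrency can reduce the optimal regret from about $\sqrt n$ to polylogarithmic.

### 5.3 Tightness of Regret Bounds

The factor of $m$ in Theorem 7 cannot be improved.

**Theorem 8 (Federated schedule).** *In any hierarchical Gaussian bandit with $n\ge J$,*
$$\mathcal{BR}^*(\mathcal S_{\rm fed})=O(\kappa\ell^{11}m)\,\big(\mathrm{OPT}(m,n)+\varepsilon\big).$$

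*Proof.* With the single cohort $[m]$, all tasks have equal depths. So `HierRoll` is a policy for $\mathcal S_{\rm fed}$. Apply Lemmas 5(c) and 4. ∎

Thus, for bounded $\kappa$ and in the range of Theorem 7, the price of fixing the schedule without the prior is $\tilde\Theta(m)$. The federated schedule attains it. The meta-learning schedule does not, by the last claim of Theorem 7.

## 6 RELATED WORK

The closest work is Hong et al. (2022), who proposed the model with arbitrary schedules and analyzed Thompson sampling in it by the law of total variance. Guan and Xiong (2024) sharpened their upper bounds. Bastani et al. (2019), Kveton et al. (2021), Basu et al. (2021), and Simchowitz et al. (2021) study the meta-learning schedule. Wan et al. (2021) allow interleaved tasks, and Chan et al. (2021) bound the cost of parallel actions. In these works the schedule is given, and the regret is not compared with the optimum over schedules.

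The effect of order has been studied in mistake-bound learning (Ben-David et al., 1997) and in supervised curricula (Pentina et al., 2015). Xiong et al. (2024) design staggered rollouts for estimating treatment effects. A recent preprint (arXiv:2612.24009) compares the minimax risks of simultaneous and staggered commitment to shortlists in related bandits. We are not aware of a published approximation guarantee for the choice of a schedule in bandit regret minimization.

Prior-dependent optimality is known asymptotically for a single $K$-armed bandit (Lai, 1987; Atsidakou et al., 2023). For independent arms, Guha and Munagala (2013) approximate the Bayes-optimal reward, and Sellke and Valiant (2026) show that Thompson sampling is 2-competitive in the number of mistakes. Our problem has correlated arms, which is why the order matters.

We borrow several tools. Giving each scale an equal budget resembles the restart strategy of Luby et al. (1993). Program (2) is a Bayesian linear design problem (Chaloner and Verdinelli, 1995) that trades information for regret, in the spirit of Russo and Van Roy (2018). Lemma 3 uses the argument of Schramm and Steif (2010), the Maurey–Pisier rotation (Pisier, 1986), and the link between noise stability and low degree (Klivans et al., 2008). Lemma 5(a) is inspired by the decoupling of tangent sequences (de la Peña and Giné, 1999).

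## 7 CONCLUSIONS

Meta-, multi-task, and federated bandits share a model, but their optimal regrets can differ polynomially, and no schedule is near optimal for all priors. A staged rollout that gives each cohort the same regret budget competes with all of them, and can be computed from the prior.

Several questions remain. We do not know whether the shorter horizon in (3) is necessary. We do not compete with schedules that choose tasks based on observed rewards. The powers of $\ell$ are large and we did not optimize them. Finally, Lemma 5 uses Gaussianity only through a crude bound on expected gaps, so analogs of Lemmas 1 to 3 would extend our results to other exchangeable models.

## A Proofs of Lemmas 1 and 2

In Appendices A and B, we condition on $H$ and drop the index $s$.

### A.1 Proof of Lemma 1

Approximate $f$ by the smooth convex functions $\beta^{-1}\log\sum_a\exp(\beta(r_a+v_a^\top x))$. As $\beta\to\infty$, their gradients stay bounded and converge to $g$ almost everywhere. For each of them, Gaussian integration by parts gives $\mathbb E[\nabla f(x)x^\top]=\mathbb E[\nabla^2f(x)]$. So $\Lambda$ is symmetric and PSD.

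By convexity, $\gamma=\mathbb E[f(x)-f(0)]\le\mathbb E[g(x)^\top x]=\rho$. Also $\rho\le\sum_a\mathbb E|v_a^\top x|\le K\sqrt\kappa$.

**Upper bound on $\rho$.** Let $x'$ be an independent copy of $x$ and $u=\mathbb E\|g(x)-g(x')\|$. We have $2\rho=\mathbb E[(g(x)-g(x'))^\top(x-x')]$, and $g(x)-g(x')$ is one of the vectors $v_a-v_b$. Hence
$$2\rho\le2\sqrt\ell\,u+\sum_{a,b}\mathbb E\Big[\big((v_a-v_b)^\top(x-x')-2\sqrt\ell\,\|v_a-v_b\|\big)_+\Big].$$
A standard normal $Z$ satisfies $\mathbb E(Z-\sqrt{2\ell})_+\le e^{-\ell}/\sqrt{2\pi}$. Therefore
$$\rho\le\sqrt\ell\,u+\tau. \tag{5}$$

Let $\hat a$ be greedy and $\bar f(x)=f(x)-r_{\hat a}-v_{\hat a}^\top x$. This function is convex and non-negative, with $\mathbb E\bar f(x)=\gamma$ and $\mathbb E[\nabla\bar f(x)^\top x]=\rho$. For $t\in(0,1]$, the vectors $x^\pm=\sqrt{1-t^2}\,x\pm tx'$ are standard normal. By non-negativity and convexity,
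$$\bar f(x^+)+\bar f(x^-)\ge\max_\pm\bar f(x^\pm)\ge\bar f(x)-\big(1-\sqrt{1-t^2}\big)\nabla\bar f(x)^\top x+t\,|\nabla\bar f(x)^\top x'|.$$
Taking expectations gives $\mathbb E\|\nabla\bar f(x)\|\le\sqrt{\pi/2}\,(\gamma/t+t\rho)$. Since $u\le2\,\mathbb E\|\nabla\bar f(x)\|$, inequality (5) with $t=1/(2\sqrt{2\pi\ell})$ yields $\rho\le4\pi\ell\gamma+\rho/2+\tau$. So $\rho\le26\ell\gamma+2\tau$.

**Comparison of gaps.** Let $\gamma(\lambda)=\mathbb E\bar f(\lambda x)$ for $\lambda\ge1$. The last bound, applied to the vectors $\lambda v_a$, reads $\lambda\gamma'(\lambda)\le26\ell\gamma(\lambda)+2\lambda\tau$. With $\alpha=1/(26\ell)$, Grönwall's inequality gives $\gamma(1+\alpha)\le e(\gamma+2\alpha\tau)$.

For any action $a$, we have $(v_a-v_{\hat a})^\top x\ge\delta_a-\Delta(a)$. Thus
$$\bar f((1+\alpha)x)\ge-\delta_a+(1+\alpha)(v_a-v_{\hat a})^\top x\ge\alpha\delta_a-(1+\alpha)\Delta(a).$$
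The claim follows with $Z_s=\bar f((1+\alpha)x)/\alpha$. ∎

### A.2 Proof of Lemma 2

Concavity follows from $\Lambda\succeq0$ and the operator convexity of the inverse. Each partial derivative has the form $v^\top M^{-1}\Lambda M^{-1}v$ with $M\succeq I$, and so lies in $[0,\kappa\rho]$.

Fix the actions drawn in the stage, with vectors $v_1,v_2,\dots$. The new posterior of $x$ is $\mathcal N(\hat x,S)$, where $S=(I+\sum_jv_jv_j^\top)^{-1}$ and $\mathbb E[\hat x\mid x]=(I-S)x$. So the new value of $\rho$ has expectation $\mathbb E[g(x)^\top(x-\hat x)]=\operatorname{tr}(\Lambda S)$.

Now we average over the actions. Take $M\succeq I$ and a random $v$ with $\|v\|^2\le\kappa-1$ and $V=\mathbb E[vv^\top]$. By the Sherman–Morrison formula,
$$\mathbb E(M+vv^\top)^{-1}\preceq M^{-1}-M^{-1}VM^{-1}/\kappa\preceq(M+V/\kappa)^{-1}.$$
We apply this to the independent draws one at a time. The expected decrease in $\rho$ is then at least $G(N/\kappa)$, which is at least $G(N)/\kappa$ by concavity. ∎

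## B Proof of Lemma 3

Let $H'$ be the transcript of the experiment, including its randomness. Given $H'$, we have $x\sim\mathcal N(\hat x,S)$, where $S=(I+\sum_jv_jv_j^\top)^{-1}$ and the sum is over the pulls made. Let
$$\rho'=\mathbb E[g(x)^\top(x-\hat x)],\qquad \Gamma=\mathbb E\operatorname{tr}(\Lambda(I-S)).$$
With $u$ as in (5), we first prove that for any integer $k\ge1$,
$$u/2\le\sqrt{\rho\rho'}+2k\sqrt{\rho\Gamma}+4\rho/\sqrt k. \tag{6}$$
All terms are continuous under the approximation in Appendix A. So we may assume that $f$ is smooth.

**Rotation.** Let $y,y'\sim\mathcal N(0,D)$ and $z$ be independent, and let $M=\mathbb E[\nabla^2f(z+y)]$. We claim that
$$\mathbb E\|g(z+y)-g(z+y')\|\le\tfrac\pi2\sqrt{\operatorname{tr}(M)\operatorname{tr}(MD)}. \tag{7}$$
Consider the path $z+y\cos t+y'\sin t$ for $t\in[0,\pi/2]$. At each $t$, the position has the law of $z+y$, and the velocity is an independent $\mathcal N(0,D)$ vector. Let $Q\succeq0$ be the Hessian at that position. Since $Q^2\preceq\operatorname{tr}(Q)Q$, the expected speed of $g$ is at most $\mathbb E\sqrt{\operatorname{tr}(Q)\operatorname{tr}(QD)}$. The Cauchy–Schwarz inequality and integration over $t$ give (7).

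**Embedding.** It is classical that there is a map $\psi$ into a Hilbert space with $\|\psi(v)-\psi(v')\|^2=\|v-v'\|$. For instance, let $\psi(v)$ be the function
$$(y,t)\mapsto(\pi/2)^{1/4}\big(\mathbb 1\{t\le v^\top y\}-\mathbb 1\{t\le0\}\big),$$
with the standard Gaussian measure on $y$ and the Lebesgue measure on $t$. Let $F=\psi(g(x))-\mathbb E\psi(g(x))$ and $\|F\|_2^2=\mathbb E\|F\|^2$. Then $\|F\|_2^2=u/2$.

Write $F=\sum_{j\ge1}F_j$ for its Hermite decomposition. Here $F_j(x)$ equals $\langle T_j,x^{\otimes j}\rangle$ plus terms of lower degree, where $T_j$ is a symmetric tensor with entries in the Hilbert space, and $\|F_j\|_2^2=j!\|T_j\|^2$.

Let $x,x'$ be jointly Gaussian standard vectors with a fixed cross-covariance $0\preceq P\preceq I$. The covariance formula for Hermite polynomials, and then (7) with $D=I-P$ and $z\sim\mathcal N(0,P)$, give
$$\sum_jj!\,\langle T_j,(I-P^{\otimes j})T_j\rangle=\tfrac12\mathbb E\|g(x)-g(x')\|\le\sqrt{\rho\operatorname{tr}(\Lambda(I-P))}. \tag{8}$$

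**High degrees.** Take $P=(1-1/k)I$ in (8). Since $1-(1-1/k)^j\ge1/2$ for $j>k$, we get $\sum_{j>k}\|F_j\|_2^2\le2\rho/\sqrt k$.

**Low degrees.** Given $H'$, write $x=\hat x+S^{1/2}y$ with $y$ standard normal. As a polynomial in $y$, $F_j$ has the leading tensor $(S^{1/2})^{\otimes j}T_j$, regardless of $\hat x$. So its conditional variance is at least $j!\langle T_j,S^{\otimes j}T_j\rangle$. By the law of total variance,
$$\|\mathbb E[F_j\mid H']\|_2^2\le\mathbb E\big[j!\,\langle T_j,(I-S^{\otimes j})T_j\rangle\big].$$
We sum over $j$, apply (8) to each value of $S$, and use Jensen's inequality. The sum is at most $\sqrt{\rho\Gamma}$. By the Cauchy–Schwarz inequality, $\|\sum_{j\le k}\mathbb E[F_j\mid H']\|_2^2\le k\sqrt{\rho\Gamma}$. Together with the high degrees,
$$\|\mathbb E[F\mid H']\|_2^2\le2k\sqrt{\rho\Gamma}+4\rho/\sqrt k.$$

**Residual variance.** Given $H'$, apply (7) with $z=\hat x$, $D=S$, and $M=\mathbb E[\nabla^2f(x)\mid H']$. The conditional variance of $F$ is at most $\sqrt{\operatorname{tr}(M)\operatorname{tr}(MS)}$. Integration by parts gives $\mathbb E\operatorname{tr}(M)=\rho$ and $\mathbb E\operatorname{tr}(MS)=\rho'$. So $\|F-\mathbb E[F\mid H']\|_2^2\le\sqrt{\rho\rho'}$. Adding the last two bounds proves (6).

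**Conclusion.** We return to the original $f$, and combine (5) with (6) for $k=1024\ell$. This gives
$$\rho\le\tau+2\sqrt{\ell\rho\rho'}+4k\sqrt{\ell\rho\Gamma}+\rho/4\le\tau+8\ell\rho'+32k^2\ell\,\Gamma+\rho/2.$$
Lemma 1, applied to the new posterior, yields $\rho'\le26\ell\,\mathbb E[\Delta(\hat A)]+2\tau$. The concavity of $G$ yields $\Gamma\le G(\bar N)$. ∎

## C Proof of Lemma 4

We call a term *negligible* if it is at most $(W\ell)^{O(1)}e^{-\ell}$. We fix $c_1$ first. Then we take $c_0$ so large that each negligible term below is at most $\varepsilon/4$.

Fix $B\ge\varepsilon$. For a non-final stage with design $N$, let $X=\sum_{i\text{ open}}\omega_i\sum_{s\in C_i}\mathbb E[G_s(N)]$.

### C.1 Regret of a Returned Plan

Consider the potential $\sum_i\log(\phi_i+\varepsilon/n)$. By Lemma 2, no $\phi_i$ increases. Since $\phi_i\le mK\sqrt\kappa$, the potential decreases by at most $\ell^2$ in total.

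By (1), an open cohort has $\phi_i\ge B/\omega_i\ge\varepsilon/n$, and so $\phi_i+\varepsilon/n\le4B/\omega_i$. By Lemma 2, a stage therefore decreases the potential by at least $X/(4\kappa B)$. Hence
$$\sum_{\text{stages}}X\le4\kappa\ell^2B. \tag{9}$$

The greedy design has a non-negative objective in (2). So $\mathbb E\sum_{s,a}N_{s,a}\delta_{s,a}\le X/\eta+\varepsilon$. Also $\mathbb E\sum_sh(s)\gamma_s\le\sum_ih_i\phi_i\le2\ell B$. The regret of the stage is the sum of these two terms.

In the final stage, no cohort is open, and the regret is at most $n\sum_i\phi_i\le2\ell Bn/\bar n\le4J\ell B$. By (9), a plan returned with budget $B$ has regret $O(\kappa\ell^9B)$.

### C.2 Sufficient Budget

It remains to show that a plan is returned once $B\ge c\ell^2R$, for an absolute constant $c$.

Consider a non-final stage that starts from history $H$. Take an $R$-cover of an open cohort $i$, and let $\bar N=\mathbb E[N(\theta)\mid H]$. For $s\in C_i$, imagine running its experiment after $H$, with fresh noise and without looking at $H$. By (C4), its expected pull counts given $H$ are at most $\bar N$ plus a design whose total mass has a negligible expectation. By the derivative bound in Lemma 2, this excess has a negligible effect on the expected gain.

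We sum Lemma 3 over $s\in C_i$, take expectations, and multiply by $\omega_i\le h_i+1$. By (1) and (C3),
$$B\le\omega_i\phi_i\le O(\ell^2R)+O(\ell^3)\,\omega_i\sum_{s\in C_i}\mathbb E[G_s(\bar N)]+\varepsilon/4.$$
For a large enough $c$, this gives $\omega_i\sum_{s\in C_i}\mathbb E[G_s(\bar N)]=\Omega(B/\ell^3)$.

Next we bound the cost. By Lemma 1, (C1), (C2), and (1),
$$\mathbb E\sum_{s,a}\bar N_{s,a}\delta_{s,a}=\mathbb E\sum_{s,a}N_{s,a}(\theta)\delta_{s,a}\le81\ell^2R+20\ell^2\sum_sh(s)\,\mathbb E[Z_s]=O(\ell^4B).$$

By (C1), the design $\bar N/(20\ell^2)$ becomes feasible in (2) after adding greedy pulls. These have $\delta_{s,a}=0$ and do not decrease any gain. By concavity, its expected objective is at least $\Omega(B/\ell^5)-\eta\,O(\ell^2B)$.

For a large enough $c_1$, it follows that $X=\Omega(B/\ell^5)$, with a constant that does not depend on $c_1$. By (9), there are $O(\kappa\ell^7)$ non-final stages, which is fewer than $J$ for a large enough $c_1$. So a plan is returned. Since $B$ doubles from $\varepsilon\le R$, the returned budget is $O(\ell^2R)$. ∎

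### C.3 Running Time

We count arithmetic operations and Gaussian samples. Each $\Lambda_s$ is the mean of a random matrix with a polynomially bounded second moment. So a sample mean, projected onto PSD matrices, attains any inverse-polynomial expected error in the nuclear norm. This changes $G_s$ by at most the same amount, uniformly in $N$.

Program (2) is concave over a product of simplices, and its gradients are bounded by a variable with a polynomially bounded mean. So polynomially many steps of projected gradient ascent attain an expected error of $\eta\varepsilon$. A plan can thus be executed, or simulated, in polynomial time. The simulations are not nested, since the weights of earlier stages are stored numbers.

By the median of means, polynomially many simulations give estimates $\hat\phi_i\geq0$ within $B/(4\bar n)$ of $\phi_i$, in all iterations with probability at least $1-\zeta$. Then $\omega_i=\min\{\bar n,1.5B/\hat\phi_i\}$ satisfies (1). Finally, no cohort is open once $B\ge nmK\sqrt\kappa$, so only $O(\log W)$ budgets are tried.

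## D Proof of Lemma 5

Fix depths with at least one open cohort.

### D.1 Arbitrary Schedules

We may assume that $\mathcal S$ has one task per round.

**Step 1: The first crossing.** Let $k_i=\min C_i$. Let $t^*$ be the first round after which, for some $i$, at least $k_i$ tasks have been served more than $h_i$ times. It exists because some cohort is open and every task is eventually served $\bar n$ times. Fix such an $i$. It is open, since some task is served $h_i+1\le\bar n$ times.

Relabel the tasks in $\mathcal S$ and $\pi$ in the decreasing order of their numbers of pulls before round $t^*$. By the minimality of $t^*$, two properties hold before that round:

- Every task $z$ is served at most $h(z)$ times.
- Each of the tasks $1,\dots,k_i-1$ is served more than $h_i$ times.

Suppose that $i=0$. The task served in round $t^*$ has $h_0$ earlier pulls and no task has more, so we can give it label $1$. The experiment picks one of the first $h_0+1$ rounds of task $1$ uniformly, runs $\pi$ until just before it, and recommends the next action of $\pi$. Its own expected pull counts given $\theta$ satisfy (C1) to (C4).

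From now on, $i\ge1$. Then $p=|C_i|\le k_i-1$.

**Step 2: The experiments.** Write $C_i=\{s_1,\dots,s_p\}$. Choose distinct $o_1,\dots,o_p\in[k_i-1]$, and let $t_j$ be the round in which $o_j$ is served for the $(h_i+1)$-th time. Order them so that $t_1<\dots<t_p<t^*$.

We identify $\sigma\in\{0,1\}^p$ with the permutation that swaps $o_j$ and $s_j$ whenever $\sigma_j=1$. Let $\pi_\sigma$ run $\pi$ on $\mathcal S$, with each pull intended for task $z$ made in task $\sigma(z)$. By exchangeability, its expected regret in each round equals that of $\pi$.

The experiment for $s_j$ sets $\sigma_1=\dots=\sigma_{j-1}=0$ and $\sigma_j=1$, and draws the remaining bits uniformly. It picks one of the first $h_i+1$ rounds of $o_j$ in $\mathcal S$ uniformly, runs $\pi_\sigma$ until just before it, and recommends the next action. The expected regret of this action is at most the regret of $\pi$ in task $o_j$ divided by $h_i+1$. Summing over $j$ proves (C3).

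This experiment makes at most $h(z)$ pulls in each task $z$. For tasks that are not swapped, this holds by Step 1. A swapped pair has an index $j'\ge j$. Task $s_{j'}$ receives the pulls intended for $o_{j'}$ before round $t_j\le t_{j'}$, and there are at most $h_i$ of them. Task $o_{j'}$ receives those intended for $s_{j'}$, and there are at most $h_i<h(o_{j'})$ of them.

**Step 3: One design dominates all experiments.** Let $U^h_{z,a}(\theta,\sigma)$ be the expected number, given $\theta$, of pulls of $a$ among the first $h$ pulls in task $z$ under $\pi_\sigma$. Let $M^{h,j}_{z,a}(\theta,\sigma)$ be its average over $\sigma_{j+1},\dots,\sigma_p$, and
$$\bar M^h_{z,a}(\theta,\sigma)=\max_{0\le j\le p}M^{h,j}_{z,a}(\theta,\sigma).$$
Conditioning on one fair bit at most doubles the mean of a non-negative variable. So, by Step 2, the experiment for $s_j$ pulls $(z,a)$ at most
$$2M^{h(z),j-1}_{z,a}(\theta,0)\le2\bar M^{h(z)}_{z,a}(\theta,0)$$
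times in expectation given $\theta$. We set $N_{z,a}(\theta)=2\bar M^{h(z)}_{z,a}(\theta,0)$ if this design satisfies (C1), and $N(\theta)=0$ otherwise. It remains to prove (C2) and (C4).

**Step 4: Symmetry.** Let $\theta^\sigma_z=\theta_{\sigma(z)}$. The swaps commute, and therefore
$$\bar M^h_{z,a}(\theta,\sigma)=\bar M^h_{\sigma(z),a}(\theta^\sigma,0).$$
Moreover, $\theta^\sigma$ has the same law as $\theta$. Hence each of
$$\sum_{z,a}\bar M^{\bar n}_{z,a}(\theta,\sigma)\Delta_z(a)\qquad\text{and}\qquad\max_{z\in[m],\,h\in[\bar n]}\frac1h\sum_a\bar M^h_{z,a}(\theta,\sigma) \tag{10}$$
has the same law for $\sigma=0$ as for an independent uniform $\sigma$.

For a fixed $\theta$ and uniform $\sigma$, the sequence $(M^{h,j}_{z,a})_j$ is a martingale with values in $[0,h]$. Any such martingale satisfies $\mathbb P(\max_jM^j\ge y)\le M^0/y$ by Doob's inequality. Integrating over $y\in[he^{-\ell},h]$ gives
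$$\mathbb E\big[\max_jM^j\big]\le\ell M^0+he^{-\ell}. \tag{11}$$

**Step 5: Cost.** The quantity $\mathbb E\sum_{z,a}M^{\bar n,0}_{z,a}\Delta_z(a)$ is the regret of $\pi_\sigma$, and is at most $R$. By (11), the first variable in (10) has mean at most $\ell R$ plus a negligible term. Since $N\le2\bar M^{\bar n}(\theta,0)$ and $R\ge\varepsilon$, (C2) follows.

**Step 6: Number of pulls.** Fix $\theta$, $z$, and $h$, and let $V_j=\sum_a\max_{j'\le j}M^{h,j'}_{z,a}$. Since $\sum_aM^{h,j}_{z,a}\le h$, we have $V_0\le h$, and each increment of $V$ is in $[0,h]$. Applying (11) from any stopping time shows that the expected future increase of $V$ is at most $\ell h+Khe^{-\ell}\le2\ell h$.

Let $k\geq0$ be an integer. When $V$ first exceeds $5k\ell h$, it must grow by more than $4\ell h$ to exceed $5(k+1)\ell h$. By Markov's inequality, this has conditional probability at most $1/2$. Thus
$$\mathbb P(V_p>10\ell^2h)\le2^{-2\ell}\le e^{-\ell}.$$
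By a union bound, the second variable in (10) exceeds $10\ell^2$ with probability at most $mne^{-\ell}$. Together with Step 3, this proves (C4). ∎

### D.2 Wave Schedules

Let $\lambda=n/\bar n\le2J$, and let $u$ be the number of tasks before the first open cohort. Take the shortest prefix of waves with more than $u/\lambda$ tasks, and let $P$ be its number of tasks. Some wave in this prefix has regret at most $R/P$ per task on average. Let it have $b$ tasks, and let $p$ tasks precede it. Then $p\le u/\lambda$ and $p+b\le P$.

Let $[t]$ be the smallest union of initial cohorts that contains an open cohort and at least $p+b$ tasks. Then $t\le2\max\{u,p+b\}\le2\lambda P$. Let $C_i$ be a cohort in $[t]$ with the least depth. It is open, and so is disjoint from $[u]$.

Consider the following process. Run $\pi$ for the preceding waves on $p$ distinct tasks drawn uniformly from $[u]$. Split $C_i$ into groups of size $b$, and pad the last group with other tasks in $[t]$ that were not drawn. For each group separately, continue $\pi$ from the end of the preceding waves for $h_i$ rounds, with that group as the next wave. Let $N(\theta)$ be the expected pull counts of the whole process.

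The experiment for $s\in C_i$ runs only the preceding waves and the continuation for its own group. It recommends the action for $s$ in a uniformly random round among the first $h_i+1$. So (C4) holds for all $\theta$.

A task $z\in[u]$ gets at most $np/u\le\bar n=h(z)$ expected pulls in the preceding waves. A task $z\in[t]$ is in at most two groups, and gets at most $2h_i\le2h(z)$ further pulls. This proves (C1).

The groups have total size at most $2t$. By exchangeability, their regrets over a full wave sum to at most $2tR/P\le8JR$. The preceding waves cost at most $R$. This proves (C2) and (C3) with $8JR$ in place of $R$. ∎

### D.3 Single Cohort

Let $h<\bar n$ be the depth, and assume that $\mathcal S$ has one task per round. Some round $t\le h+1$ has expected regret at most $R/(h+1)$. The experiment for $s$ shifts the labels cyclically so that $s$ is served in round $t$, runs $\pi$ for $t-1$ rounds, and recommends the next action.

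Let $N(\theta)$ be the sum of the expected pull counts of all $m$ experiments. Then each task gets $t-1\le h$ pulls, the cost is at most $mR$, and the regrets of the recommendations sum to at most $mR/(h+1)$. ∎

## E Proof of Theorem 7

Let $L=20\log n$, $q=L/m$, and $k=\lfloor n/m\rfloor\ge m^8$. Define $z$ by $\mathbb P(Z>z)=q$ for a standard normal $Z$, so that $1\le z\le\sqrt L$. Standard bounds on the Mills ratio show that the normal density lies in $[q/2,4zq]$ on $[z-2/L,z+2/L]$. They also give $\mathbb P(Z>z+y)\in[q/2,2q]$ for $|y|\le1/L$.

Let $\theta_s=(\xi_s,\nu)$, where the $\xi_s$ are i.i.d. and $\nu$ is shared. That is, $\Sigma_0=\operatorname{diag}(1,0)$ and $\Sigma_q=\operatorname{diag}(0,1)$. The actions are $a_0=(0,w)$, $a_1=(1,0)$, and $a_2=(1,\beta)$. The two problems are:

| | $\mathbb E[\xi_s]$ | $\mathbb E[\nu]$ | $\beta$ | $w^2$ |
|---|---|---|---|---|
| Problem 1 | $z$ | $0$ | $1/\sqrt k$ | $m^2/k$ |
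| Problem 2 | $-z$ | $-z$ | $m^2/\sqrt k$ | $1/(kL)$ |

In both, $w^2\le\beta/L$ and $w+\beta\le L^{-2}$.

### E.1 Lower Bounds

We may assume that $\mathcal S$ has one task per round, and we consider only its first $k$ rounds. Fix a policy and all $\xi_s$. Let $D$ of these rounds be in tasks with $\xi_s\ge1/L$, and call them *marked*. Let $R_0$ and $R_1$ be the expected regrets when $\nu=\nu_0\le-1$ and $\nu=\nu_1\in(0,2]$, respectively.

Under $\nu_0$, each pull of $a_2$ costs at least $\beta$, and each marked pull of $a_0$ costs at least $1/L$. By the chain rule and $w^2\le\beta/L$, the KL divergence between the transcripts under $\nu_0$ and $\nu_1$ satisfies
$$\mathrm{KL}\le\tfrac12(\nu_1-\nu_0)^2\big(w^2(k-D)+\beta R_0\big).$$
Under $\nu_1$, each marked pull other than $a_2$ costs at least $\beta\nu_1$. The Bretagnolle–Huber inequality states that $\mathbb P_0(E)+\mathbb P_1(E^c)\ge e^{-\mathrm{KL}}/2$ for any event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Let $E$ be the event that $a_2$ is pulled in at least half of the marked rounds. Then
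$$R_0+R_1\ge\tfrac14\beta D\min\{1,\nu_1\}\,e^{-\mathrm{KL}}. \tag{12}$$

Call the $\lceil1/q\rceil$ tasks that are served most often in the first $k$ rounds *heavy*.

*Case 1: The other tasks have at most $k/m^2$ rounds in total.* Take Problem 1. With probability at least $(1-2q)^{\lceil1/q\rceil}=\Omega(1)$, all heavy tasks have $\xi_s\ge1/L$. Then $D\ge k/2$ and $w^2(k-D)\le1$.

For $\nu_0\in[-2,-1]$ and $\nu_1\in[1,2]$, either $R_0\ge1/\beta$ or $\mathrm{KL}=O(1)$. By (12), $R_0+R_1=\Omega(\sqrt k)$ in both cases. Both intervals have a constant prior mass. So $\mathcal{BR}^*(\mathcal S)=\Omega(\sqrt k)$.

*Case 2: Otherwise.* Each heavy task then has at least $k/m^3$ rounds. Take Problem 2. With probability at least $1-(1-q/2)^{1/q}=\Omega(1)$, some heavy task has $\xi_s\ge1/L$, and so $D\ge k/m^3$.

Let $\nu_0\in[-z-1,-z]$ and $\nu_1\in[1/L,2/L]$. These intervals have prior masses $\Omega(1)$ and $\Omega(1/m)$. Since $(\nu_1-\nu_0)^2=O(L)$, either $R_0\ge1/(\beta L)$ or $\mathrm{KL}=O(1)$. By (12) and $\beta k/m^4=1/\beta$, we get $R_0+R_1/m=\Omega(1/(\beta L))$ in both cases. So $\mathcal{BR}^*(\mathcal S)=\tilde\Omega(1/\beta)$.

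### E.2 Upper Bounds

We use *successive elimination* within a task. It cycles through the active actions. After cycle $j$, it drops those whose empirical mean is more than $2\sqrt{L/j}$ below the best.

We assume that $|\nu|\le L$, and that the mean of the first $j$ rewards of each task and action is within $\sqrt{L/j}$ of its expectation, for all $j\le n$. The complementary event contributes $O(1)$ to the regret. Under this assumption, the best action is never dropped. An action with gap $\Delta$ is pulled at most $1+16L/\Delta^2$ times, and costs at most
$$\chi(\Delta)=\min\{n\Delta,\ \Delta+16L/\Delta\}.$$
Given $\nu$, the differences in mean reward between $a_0$ and the other two actions are Gaussian with unit variance. So the corresponding terms $\chi$ have expectation $\tilde O(1)$ per task.

**Problem 1 under $\mathcal S_{\rm fed}$.** Each task runs elimination on $\{a_0,a_1\}$. Once only $a_1$ remains, the task pulls $a_2$ if $\nu$ is estimated to be positive, and $a_1$ otherwise. The sign of $\nu$ is estimated by the empirical mean of $a_0$ in a task that has pulled it the most.

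Let $\Delta=\xi_s-w\nu$. In addition to $\chi(|\Delta|)$, task $s$ loses at most $\beta|\nu|$ per round, in three situations.

1. Both actions are active. This lasts at most $\min\{n,2+32L/\Delta^2\}$ rounds, and the expected loss is $\tilde O(\beta\sqrt n)$.
2. Only $a_0$ is active and $|\Delta|\le\beta|\nu|$. The expected loss is $O(n\beta^2)$.
3. Only $a_1$ is active and the estimated sign is wrong. Except with probability $(1-q/2)^m\le n^{-10}$, action $a_0$ is better than $a_1$ in some task, which pulls it at least every other round. Then the sign is wrong in round $t\ge3$ only if $w^2\nu^2=O(L/t)$. The expected loss over all rounds is $\tilde O(\beta/w^2)$.

Since $n\beta^2\le2m$, we get
$$\mathcal{BR}^*(\mathcal S_{\rm fed})=\tilde O(m^2+m\beta/w^2)=\tilde O(\sqrt k/m). \tag{13}$$

**Problem 2 under $\mathcal S_{\rm meta}$.** Task 1 runs elimination on all three actions. It *certifies* that $\nu<0$ if it pulls $a_0$ some $j\ge\lfloor n/3\rfloor$ times with an empirical mean below $-\sqrt{L/j}$. Later tasks run elimination on $\{a_0,a_1\}$ if there is a certificate, and on all actions otherwise. Under our assumption, a certificate is correct, so omitting $a_2$ costs nothing.

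The only term not yet counted is $\chi(\beta|\nu|)$. It arises in task $s$ only if $a_0$ is suboptimal there, and either $s=1$ or there is no certificate. Given $\nu$, action $a_0$ is suboptimal with probability at most $2q$, independently across tasks. A certificate is missing only if $a_0$ is suboptimal in task 1, or $\nu\ge-4L/\sqrt m\ge-1/L$.

The density of $\nu$ is at most $1$, and at most $4zq$ on $[-1/L,\infty)$. Therefore
$$\mathbb E[\chi(\beta|\nu|)]=\tilde O(1/\beta),\qquad \mathbb E\big[\chi(\beta|\nu|)\mathbb 1\{\nu\ge-1/L\}\big]=\tilde O(q/\beta).$$
Since $1/\beta\ge m^2$, we get
$$\mathcal{BR}^*(\mathcal S_{\rm meta})=\tilde O(m+q/\beta+mq^2/\beta)=\tilde O(1/(m\beta)). \tag{14}$$

Comparing Case 1 with (13), and Case 2 with (14), proves the first claim.

For the last claim, take Problem 1 with $w^2=\beta/L$. The first $k$ rounds of $\mathcal S_{\rm meta}$ are all in one task. So $D=k$ with a constant probability, and the argument in Case 1 gives $\Omega(\sqrt k)$. The first bound in (13) becomes $\tilde O(m^2)$. ∎
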